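# The Exact Rate of Value Iteration on Random MDPs: Discounted and Average-Reward Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

On randomly generated Markov Decision Processes (MDPs), Value Iteration (VI) converges far faster than the discount factor $\gamma$ predicts. Existing analyses attribute this to mixing under the optimal policy, but they do not say what the rate is. We determine it for sparse random MDPs with a fixed number of actions, $b\ge2$ equally likely successors per action, and bounded log-concave rewards, such as uniform ones. As the number of states grows, *(i)* the optimal policy is unique, unichain and aperiodic with high probability, and *(ii)* the asymptotic rate of VI in the span seminorm is $\gamma/\sqrt b+o(1)$. The result holds in both the discounted and the average-reward case, with matching upper and lower bounds.

## 1 Introduction

VI contracts at rate $\gamma$ on every discounted MDP, a guarantee that becomes empty as $\gamma\to1$. On random MDPs no such slowdown is observed. Mustafin, Sheng and Baumann (2025) document this gap. They prove that VI gains an extra geometric factor when the optimal policy is unique, unichain and aperiodic. As they point out, their bound shows that this factor exists but does not predict its size. In this paper we compute it.

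Consider a large MDP in which every action has a uniform random reward and leads, by a fair coin, to one of two randomly drawn states. For $\gamma=0.999$, the classical bound allows about $2300$ iterations per decimal digit of accuracy. We prove that the true asymptotic figure is about $6.6$, whatever the number of actions.

A heuristic suggests this answer. A Bellman update averages $b$ errors, and averaging $b$ independent errors divides their size by $\sqrt b$. The difficulty is that the optimal policy depends on the transitions. With $k$ actions it is selected from $k^n$ candidates by a global optimization, and some candidates have severe bottlenecks. For instance, split the states into two halves. All but about a fraction $(1-2^{-b})^k$ of the states have an action that stays in their half. The optimal policy steers toward states of high value, so it could plausibly create a bottleneck of its own. We show that optimization leaves the modulus of the second eigenvalue asymptotically unchanged.

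**Contributions.**

- We prove that the second largest eigenvalue modulus of the optimal transition matrix converges in probability to $1/\sqrt b$. The discount factor may depend on $n$ and may equal $1$.
- We deduce that VI has asymptotic rate $\gamma/\sqrt b+o(1)$. As $\epsilon\to0$, reaching span error $\epsilon$ therefore takes
$$\frac{\log(1/\epsilon)}{\log(1/\gamma)+\frac12\log b+o(1)}$$
iterations from a worst-case initial vector.
- We give an exact formula for the law of the optimal policy. Given the optimal values, its rows are independent up to one determinant factor.

**Previous Work.** Morton and Wecker (1977) bounded the asymptotic rate of relative values by $\gamma$ times the subdominant eigenvalue modulus of the optimal policy; Bray (2019) repaired their proof. Schweitzer and Federgruen (1979) showed that undiscounted VI converges geometrically whenever it converges. Recent geometric bounds involve action gaps and transition probabilities (Mustafin, Pakharev et al., 2025; Mustafin, Sheng and Baumann, 2025), mixing of the switched dynamics (Lee, 2026), or a Bellman condition number (Zurek and Chen, 2026). Lee and Ryu (2025) establish sublinear worst-case rates. These results do not give the rate on a random instance.

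Sparse random MDPs, often called Garnets, are a standard benchmark (Archibald et al., 1995). For deterministic transitions, Madani (2002) reports experiments on random graphs, and Loff and Skomra (2026) give a smoothed analysis.

With one action, our question concerns the spectrum of a random digraph. Directed analogues of Friedman's (2008) upper bound were proved by Coste (2021) and by Coste, Lambert and Zhu (2024). Our upper bound follows the characteristic polynomial method of Bordenave, Chafaï and García-Zelada (2022), which Coste (2023) adapted to sparse matrices. We also use a Kac–Rice change of variables, recursive distributional equations (Aldous and Bandyopadhyay, 2005), a comparison argument familiar from travelling waves (Fife and McLeod, 1977), and monotonicity properties of log-concave laws in the spirit of Efron (1965).

## 2 Preliminaries and Problem Statement

**MDP Model.** Let $k\ge1$ and $b\ge2$, and let $f$ be a log-concave probability density with support $[0,1]$. We take $f$ upper semicontinuous. It is bounded, and it is positive and continuous on $(0,1)$.

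The states are $[n]=\{1,\dots,n\}$, and each has $k$ actions. Every state–action pair (SAP) $z$ receives a reward $r^z$ with density $f$ and a uniform list of successors $\xi^z\in[n]^b$. All these variables are independent. The transition row of $z$ is $P_{\xi^z}$, where
$$P_\xi=\frac1b\sum_{i=1}^b\mathbf e_{\xi_i}^\top .$$
We write $\mathrm{st}(z)$ for the state of $z$, and we set $\sigma=b^{-1/2}$.

**Discounted and Average-Reward Values.** Both criteria are described by the centered Bellman equation
$$h_s+g=\max_{\mathrm{st}(z)=s}\{r^z+\gamma P_{\xi^z}h\},\qquad\sum_sh_s=0.\tag{1}$$
For $\gamma<1$, let $V^*$ be the optimal value vector and $\bar V^*$ the mean of its entries. Then $h=V^*-\bar V^*\mathbf 1$ and $g=(1-\gamma)\bar V^*\in[0,1]$. The optimal policy $\pi^*$ is almost surely unique (Lemma 3.2).

For $\gamma=1$, $\pi^*$ denotes the Blackwell optimal policy, which is optimal for all discount factors close enough to $1$ (Puterman, 1994). In both cases $P^*$ is the transition matrix of $\pi^*$.

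For a stochastic matrix $P$, remove one copy of the eigenvalue $1$ and let $\lambda(P)$ be the largest remaining modulus. The chain is unichain and aperiodic exactly when $\lambda(P)<1$, and then we write $\Pi=\lim_tP^t$.

We call the MDP **nondegenerate** if $\lambda(P^*)<1$ and (1) has a solution at which $\pi^*$ is the only maximizing policy. This is the setting of Mustafin, Sheng and Baumann (2025).

**Value Iteration Algorithm.** VI performs the update
$$V_{t+1}(s)=\max_{\mathrm{st}(z)=s}\{r^z+\gamma P_{\xi^z}V_t\}.$$
With $\mathrm{sp}(x)=\max x-\min x$, the quantity we want to determine is
$$\mathrm{rate}=\sup_{V_0}\ \limsup_{t\to\infty}\ \mathrm{sp}(V_t-h)^{1/t}.$$

**Conventions and Tools.** The positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to $1$. We write $X_n\lesssim a_n$ if $X_n/a_n$ is tight, and $\|\cdot\|_F$ for the Frobenius norm. Besides standard concentration inequalities, we use three classical results.

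- Marginals of log-concave functions are log-concave, and log-concave laws are closed under weak limits (Prékopa, 1973).
- A Hilbert–Schmidt operator $K$ with eigenvalues $\lambda_i$ satisfies $\sum|\lambda_i|^2\le\|K\|_{HS}^2$ and $\operatorname{tr}K^t=\sum\lambda_i^t$ for $t\ge2$ (Simon, 2005).
- Suppose $m$ of the terms in a sum of independent variables each lie in any interval of length $a$ with probability at most $1-c$. Then the sum lies in any such interval with probability at most $C/\sqrt{cm}$ (the Kolmogorov–Rogozin inequality; Rogozin, 1961).

## 3 The Law of the Optimal Policy

In the geometric picture of Mustafin, Sheng and Baumann (2025), a value vector is a hyperplane. It is optimal when every state has one SAP on the hyperplane and its other SAPs below it. For a *fixed* hyperplane, these conditions are independent across states. We therefore condition on the hyperplane.

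**Conditioning on the Values.** Consider a triple $(\nu,g,\gamma)$, where $\nu$ is a law on $\mathbb R$. Let $\bar X$ be the mean of $b$ independent variables $X_i\sim\nu$, and set
$$Z(x)=\mathbb Ef(x+g-\gamma\bar X),\qquad F(x)=\int_{-\infty}^xZ,\qquad\varphi=kZF^{k-1},$$
$$\kappa(x,y)=\frac{\mathbb E[f(x+g-\gamma\bar X)\mid X_1=y]}{Z(x)}.$$
Thus $Z$ is the density of the value of one random SAP, and $\varphi$ is the density of the best of $k$ such values.

A vector $V\in\mathbb R^n$ determines an *empirical triple* $(\mu_n,g_n,\gamma)$. Here $\mu_n$ is the empirical law of the entries of $h=V-\bar V\mathbf 1$, and $g_n=(1-\gamma)\bar V$. The functions attached to this triple carry a subscript $n$.

**Definition 3.1 (Product law).** Under $\mathbb Q_V$, the matrix $P$ has independent rows $P_s=P_{\xi(s)}$, with
$$\mathbb Q_V(\xi(s)=\xi)=n^{-b}\,\frac{f(h_s+g_n-\gamma P_\xi h)}{Z_n(h_s)}.$$
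Its mean is $\bar P_{sj}=\kappa_n(h_s,h_j)/n$. We also define the polynomial
$$q(\zeta)=\frac{\det(I-\zeta P)}{1-\zeta}.$$

**Lemma 3.2.** *Let $\gamma<1$. The optimal policy is almost surely unique, and $V^*$ has density $\det(I-\gamma\bar P)\prod_s\varphi_n(h_s)$. Given $V^*=V$, the law of $P^*$ has density $q(\gamma)/\mathbb E_{\mathbb Q_V}q(\gamma)$ with respect to $\mathbb Q_V$.*

*Proof.* Fix a policy and the successors of its SAPs. Its rewards and values satisfy $r=(I-\gamma P)V$, so $V$ has density $\det(I-\gamma P)\prod_sf(V_s-\gamma P_sV)$.

The policy is optimal exactly when every other SAP satisfies $r^z+\gamma P_{\xi^z}V\le V_{\mathrm{st}(z)}$. This has conditional probability $\prod_sF_n(h_s)^{k-1}$, and equality has probability zero. Summing over the $k^n$ policies gives the joint law. Finally, $\mathbb E_{\mathbb Q_V}\det(I-\gamma P)=\det(I-\gamma\bar P)$, because the determinant is linear in each row. ∎

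The factor $q(\gamma)$ remains meaningful at $\gamma=1$. Up to the constant $1-\gamma+n\gamma$, it is the determinant of the matrix $I+\gamma\mathbf 1\mathbf 1^\top-\gamma P$ that Mustafin, Sheng and Baumann use to unify the two criteria.

**The Limiting Values.** The identity $\nu(dx)=\varphi(x)\,dx$ says that
$$X\overset d=\max_{a\le k}\,(r_a-g+\gamma\bar X_a),\tag{2}$$
where $X\sim\nu$, each $r_a$ has density $f$, and all variables on the right are independent.

**Lemma 3.3.** *For each $\gamma\in(0,1]$, equation (2) has a solution $(\mu,g)$, with $\mu$ centered and log-concave, such that $(\mu_n,g_n)\to(\mu,g)$ in probability whenever $V=V^*$, $\gamma_n<1$ and $\gamma_n\to\gamma$. The interior $\mathcal I$ of the support of $\mu$ is $\big(\frac{-g}{1-\gamma},\frac{1-g}{1-\gamma}\big)$ if $\gamma<1$, and $\mathbb R$ if $\gamma=1$.*

**The Averaged Dynamics.** The limit of $\bar P$ is the Markov operator $K\phi(x)=\int\kappa(x,y)\phi(y)\,\mu(dy)$ on $\mathcal I$. A bottleneck between high and low values would appear as a large eigenvalue of $K$. The next lemma excludes this.

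**Lemma 3.4.** *The numbers $\tau_t=\int\kappa(x_1,x_2)\cdots\kappa(x_t,x_1)\,d\mu^{\otimes t}$ satisfy $|\tau_t-1|\le C\sigma^t$ for all $t\ge1$.*

Lemmas 3.3 and 3.4 are proved in Appendix B.

## 4 Main Result

**Assumption 4.1.** The parameters $k,b,f$ are fixed and $n\to\infty$. The discount factors $\gamma_n\in(0,1]$ form a deterministic sequence bounded away from $0$.

**Theorem 4.2.** *Under Assumption 4.1, the MDP is nondegenerate w.h.p., and*
$$\lambda(P^*)\longrightarrow\frac1{\sqrt b}\quad\text{in probability}.$$
*Moreover, for every $R\in(1,\sqrt b)$,*
$$\sum_{t\ge0}R^{2t}\,\|(P^*)^t-\Pi\|_F^2\lesssim n.\tag{3}$$

*Proof outline.* The complete proof is in Appendices A–E. It has five steps.

**Step 1:** Every policy leaves small sets of states quickly. This gives bounds on $h$ that are uniform in $\gamma$.

**Step 2:** The empirical law of $h$ converges to a log-concave law. Log-concavity makes the values of the chosen successors negatively correlated, which yields Lemma 3.4.

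**Step 3:** Under $\mathbb Q_V$, the polynomial $q$ is bounded in $L^2$ inside the disc of radius $\sqrt b$, and its limits have no zeros there. This gives (3) and the upper bound on $\lambda$.

**Step 4:** A smaller $\lambda$ would force $\operatorname{tr}P^t$ to be extremely close to $1$ when $t$ is a large multiple of $\log n$. Resampling a few rows moves the trace by more than that. This gives the lower bound.

**Step 5:** The density in Lemma 3.2 is bounded in $L^2$, so both conclusions pass to $P^*$. The case $\gamma=1$ follows from Blackwell optimality. ∎

**Corollary 4.3.** *Under Assumption 4.1, $\mathrm{rate}/\gamma_n\to1/\sqrt b$ in probability. In particular, the rate tends to $\gamma/\sqrt b$ for a fixed discount factor $\gamma$, and to $1/\sqrt b$ in the average-reward case. W.h.p., the rate is attained by almost every $V_0$ in a neighborhood of $h$.*

**Corollary 4.4.** *Under Assumption 4.1, the following hold w.h.p. for every fixed $\epsilon>0$.*

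1. *The optimal chain is within $\epsilon$ of stationarity in total variation after $(1+\epsilon)\log_bn$ steps from all but $\epsilon n$ states, and after $(2+\epsilon)\log_bn$ steps from every state.*
2. *If $\mathrm{sp}(V_{t_0}-h)$ is at most the smallest action gap in (1), then for all $t\ge0$,*
$$\mathrm{sp}(V_{t_0+t}-h)\le n^{1+\epsilon}\,\gamma_n^t\,(\sigma+\epsilon)^t\,\mathrm{sp}(V_{t_0}-h).$$

## 5 Discussion and Conclusion

**Comparison with Mustafin, Sheng and Baumann (2025).** Their theorem assumes nondegeneracy and gives the rate $\gamma\,\iota^{1/n^2}$ for some $\iota<1$. In our model, the constant from their proof satisfies $1-\iota\le nb^{-n^2}$ w.h.p., so the extra factor tends to $1$. Theorem 4.2 shows that their assumption holds w.h.p. and that the true extra factor tends to $1/\sqrt b$. There is no conflict with the sublinear lower bound of Lee and Ryu (2025), which concerns specially constructed instances.

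**Discussion of the Assumptions.** We use equal transition weights and log-concave rewards. Garnet generators usually draw random weights. Optimization may then favor uneven rows, and we do not claim the same formula in that case.

Our rate is asymptotic in $t$, and its limit is taken as $n\to\infty$. We do not estimate sharply the initial phase in which the greedy policy still changes. The upper bound on the rate holds for every initial vector, while the lower bound is for the initial vectors described in Corollary 4.3.

**Conclusion.** On sparse random MDPs, the asymptotic speed of VI depends only on the discount factor and the branching factor. Although the optimal policy is chosen from exponentially many candidates, its second eigenvalue has the same limiting modulus as that of a policy fixed in advance.

## A Estimates Uniform in the Discount Factor

Let $\Gamma$ be the multigraph with an edge $\mathrm{st}(z)\to\xi_i^z$ for every $z$ and $i$. Its out-degrees equal $d=kb$, and $\deg$ denotes in-degree. Let $\mathrm{Pre}(S)$ be the set of states whose $d$ edges all end in $S$. Let $T_S$ be the first time a chain is outside $S$.

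**Lemma A.1.** *For every $\delta>0$ there are $\eta,c,C>0$ such that, for large $n$, the following event $\mathcal G$ has probability at least $1-\delta$.*

*(a) For every policy, every $S$ with $|S|\le\eta n$ and every $t$, we have $\sum_s\mathbb P_s(T_S>t)\le Cne^{-ct}$.*

*(b) No state is reachable within $c\log n$ steps from more than $n/2$ states, and $\sum_s\deg(s)^2\le Cn$.*

*(c) $|S\,\triangle\,\mathrm{Pre}(S)|\ge cn$ whenever $\eta n\le|S|\le(1-\eta)n$.*

*Proof.* **Degrees.** The *weight* of a walk is the sum of the in-degrees along it. Given a path or cycle on $m$ vertices, its weight is dominated by $m+\mathrm{Bin}(dn,m/n)$. Hence the sum of $2^{\text{weight}}(4de^d)^{-m}$ has expectation at most $n$ over all simple paths, and at most $1$ over all cycles.

By Markov's inequality there is a constant $L$ such that, with probability $1-\delta/2$:

- $\sum\deg^2\le Ln$;
- every cycle of length $m$ has weight at most $Lm$;
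- for each $t\ge1$, at most $ne^{-t}$ simple paths of length at most $t$ have weight above $Lt$.

A walk decomposes into a simple path from its starting point and cycles. So, outside a set of $ne^{-t}$ starting points, all walks of length at most $t$ have weight at most $2Lt$.

We count such walks backward. Fix the endpoint and $u$ positions in the walk, and suppose that at the other positions the edge is determined by its head. Choose a uniform incoming edge at each of the $u$ positions. By the AM–GM inequality, each walk of weight at most $2Lt$ is produced with probability at least $(u/2Lt)^u$. The number of these walks is therefore at most
$$(2Lt/u)^u.\tag{4}$$
For $t=\lfloor\log n\rfloor+1$ there is no exceptional starting point. Summing (4) over lengths $u\le c\log n$, with $c$ small, proves (b).

**Small sets.** Choose $\beta\in(0,1)$ with $(2eL/\beta^2)^\beta\le3/2$, and set $\epsilon=\beta/6$. For small $\eta$,
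$$\sum_{1\le m\le\eta n}\binom nm2^{dm}(m/n)^{(1+\epsilon)m}\to0.$$
So w.h.p. every set of $m\le\eta n$ vertices spans at most $(1+\epsilon)m$ edges.

Fix $S$ with $|S|\le\eta n$. By Hall's theorem, we can split a unit charge on each edge inside $S$ between its head and tail so that each vertex receives at most $1+\epsilon$. Call an edge *owned* if its head receives more than $2/3$. Each vertex has at most one owned incoming edge.

Run any policy. Let $y_i$ be the tail's share of the $i$th edge if the walk has stayed in $S$ through step $i$, and let $y_i=0$ otherwise. The incoming edge gives its head $1-y_i$, so
$$\mathbb E[y_{i+1}\mid\text{past}]\le(y_i+\epsilon)/b.$$
Consequently $\sum_{i\le t}y_i\le2+\epsilon t+2M_t$, where $M_t$ is a martingale with increments bounded by $1$. By Azuma's inequality, the probability of staying in $S$ for $t$ steps while using more than $\beta t$ unowned edges is at most $Ce^{-ct}$.

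By (4), at most $n(e/\beta)^{\beta t}(2L/\beta)^{\beta t}\le n(3/2)^t$ walks in $S$ have weight at most $2Lt$ and at most $\beta t$ unowned edges. Each has probability at most $2^{-t}$. Adding the exceptional starting points proves (a).

**Large sets.** If $|S|=an$, then $\mathrm{Pre}(S)$ contains each state independently with probability $a^d$. So $\mathbb P(\mathrm{Pre}(S)=S')$ depends only on $|S|$ and $|S'|$. The expected number of violations of (c) of size $an$ is therefore at most
$$\Big(\sum_{j\le cn}\tbinom nj\Big)\,\mathbb P\big(\mathrm{Bin}(n,a^d)\ge(a-c)n\big).$$
Since $a-a^d\ge\eta(1-\eta)$, this is exponentially small for small $c$. ∎

Part (a) and Jensen's inequality give, for some $c_0>0$, every policy and every $|S|\le\eta n$,
$$\max_s\mathbb E_sT_S\le C\log n,\qquad\sum_se^{c_0\mathbb E_sT_S}\le Cn.\tag{5}$$

**Lemma A.2.** *On $\mathcal G$, we have $\sum_se^{c_0|h_s|}\le Cn$ uniformly in $\gamma<1$.*

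*Proof.* Write $V=V^*$. Since $0\le V\le1/(1-\gamma)$, we have $P_{\xi^z}V\le V_{\mathrm{st}(z)}+1$ for every $z$, and $P^*V\ge V-1$.

Let $x_-$ and $x_+$ be the $\lceil\eta n\rceil$th smallest and largest entries of $V$. Optional stopping under $\pi^*$ gives
$$(V_s-x_+)_+\le\mathbb E_sT_{\{V>x_+\}},\qquad(x_--V_s)_+\le\mathbb E_sT_{\{V<x_-\}}.$$
By (5), it remains to bound $x_+-x_-$.

Let $S_y=\{V\le x_-+y\}$, where $2b\le y<x_+-x_-$. Then (c) applies to $S_y$, and $\mathrm{Pre}(S_y)\subset S_{2by}$.

A state in $S_{y/(2b)}\setminus\mathrm{Pre}(S_y)$ has a SAP whose successor values, minus $x_-$, sum to at most $y/2+b$, with one term above $y$. Another term must then be below $1-y/(2b)$. By the lower tail bound, (b) and Cauchy–Schwarz, there are at most $cn/2$ such states once $y$ exceeds a constant $y_0$.

Thus (c) gives $|S_{2by}\setminus S_{y/(2b)}|\ge cn/2$. This is possible for only boundedly many of the values $y=y_0(4b^2)^j$. Hence $x_+-x_-\le C$. ∎

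Conditioning on $V^*$ introduces the denominators $Z_n(h_s)$. To control them, set
$$\Delta_s=\frac1{nZ_n(h_s)}.$$

**Lemma A.3.** *For every measurable $\omega\ge0$, uniformly in $\gamma<1$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_s\omega(h_s)\Delta_s\Big]\le C\int\omega(y)\,dy.$$

*Proof.* Fix $s$ and condition on all SAPs of the other states. We may assume that some choice of the edges leaving $s$ produces $\mathcal G$.

Let $V^x$ equal $x$ at $s$ and solve the Bellman equation at the other states. It is piecewise linear in $x$. Away from breakpoints there is a policy, with matrix $P$, for which
$$u_j:=1-\partial_xV_j^x=1-\mathbb E_j\gamma^H,$$
where $H$ is the hitting time of $s$. We have $0\le u\le1$ and $u_s=0$, and $u\le(1-\gamma)+Pu$ away from $s$.

Let $\bar u$ be the mean of $u$. Applying (5) to the set $\{u>\bar u/\eta\}$ gives
$$\max u\le\bar u/\eta+C(1-\gamma)\log n.$$
Part (b) gives $\bar u\ge c\min\{1,(1-\gamma)\log n\}$.

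If $V_s^*=x$ and the optimal SAP at $s$ has successors $\xi$, then its reward is $\varrho_\xi(x)=x-\gamma P_\xi V^x$. The two estimates above show that
$$0<\varrho_\xi'\le\min\{1,\,1-\gamma+\max u\}\le C\bar u.$$
The centered value $y(x)=x-\overline{V^x}$ has derivative $\bar u$. Also, $\mathbb E_\xi f(\varrho_\xi(x))$ is exactly $Z_n(h_s)$ evaluated at $V^x$. The conditional expectation of $\mathbf 1_{\mathcal G}\,\omega(h_s)/Z_n(h_s)$ is thus at most
$$k\int\omega(y(x))\,\frac{\mathbb E_\xi[f(\varrho_\xi(x))\varrho'_\xi(x)]}{\mathbb E_\xi f(\varrho_\xi(x))}\,dx\le Ck\int\omega(y(x))\,y'(x)\,dx\le Ck\int\omega,$$
where $0/0=0$. Average over $s$. ∎

## B Proofs for Section 3

*Proof of Lemma 3.3.* **Step 1: limit points solve (2).** Fix $\delta$. Let $\mathcal K$ be the set of triples $(\nu,g,\gamma)$ such that $g,\gamma\in[0,1]$, $\nu$ is centered, $\int e^{c_0|x|}d\nu\le C$, and $0\le g+(1-\gamma)x\le1$ on the support of $\nu$. This set is compact. On $\mathcal G$ it contains the empirical triple, by Lemma A.2.

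We first note that $\det(I-\gamma\bar P)\le n(1-\gamma)$. Indeed, this determinant is $(1-\gamma)\sum_j\mathrm{adj}(I-\gamma\bar P)_{1j}$. Each term of the sum is at most the diagonal entry in its column, by the Markov property. That entry equals $\exp(-\sum_t\gamma^t\operatorname{tr}Q^t/t)\le1$ for a substochastic matrix $Q$.

Take a triple in $\mathcal K$ with $\nu\ne\varphi\,dx$. There is a bounded Lipschitz function $\psi$ with $\int\psi\,d\nu>0$ and $\int e^\psi\varphi<1$. Let $U_\epsilon$ be the closed $\epsilon$-neighborhood of the triple in $\mathcal K$. Let $\varphi^\epsilon(x)$ be the supremum of the densities attached to triples in $U_\epsilon$, over points within $\epsilon$ of $x$.

By upper semicontinuity, $\varphi^\epsilon\downarrow\varphi$ as $\epsilon\downarrow0$, and $\varphi^\epsilon\le Ce^{-c_0|x|}$. For small $\epsilon$ we therefore have $\int e^\psi\varphi^\epsilon<1$. We also have $\sum_s\psi(V_s-y)\ge0$ whenever the empirical triple is in $U_\epsilon$ and $|y-\bar V|\le\epsilon$.

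The range of $\bar V$ is covered by $2/(\epsilon(1-\gamma_n))$ such points $y$. By Lemma 3.2, the empirical triple lies in $U_\epsilon$ with probability at most
$$\frac{2n}{\epsilon}\Big(\int e^\psi\varphi^\epsilon\Big)^n\to0.$$
By compactness, the empirical triple concentrates near solutions of (2). In particular, $\mathcal K$ contains a solution for each $\gamma$.

**Step 2: a log-concave solution.** Let $\gamma<1$. The bounded variable $X+g/(1-\gamma)$ solves (2) with $g=0$. That recursion is a $\gamma$-contraction in the $\infty$-Wasserstein distance. Its bounded solution is thus unique and is the limit of the iterates from $0$.

Independent sums and maxima of i.i.d. variables preserve log-concavity, so this solution is log-concave. Its support is $[0,1/(1-\gamma)]$. Letting $\gamma\uparrow1$ inside $\mathcal K$ gives a log-concave solution $(\mu,g)$ for $\gamma=1$.

This solution has full support. Taking means in (2) gives $g\ge\mathbb Er>0$, which excludes a finite lower endpoint. A finite upper endpoint would force $g=1$. Jensen's inequality would then give $\mathbb Ee^{\theta X}\le k\,\mathbb Ee^{\theta(r-1)}\,\mathbb Ee^{\theta X}$, which fails for large $\theta$.

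**Step 3: uniqueness for $\gamma=1$.** Choose an integer $m$ with $kb^{1-m}\le1/4$. For i.i.d. variables $D_i\ge0$ with mean $\bar D=b^{-1}\sum_{i\le b}D_i$, we claim that
$$k\,\mathbb E\big(\bar D-4k\|D\|_m\big)_+^m\le\tfrac12\,\mathbb ED^m.\tag{6}$$
Normalize $\|D\|_m=1$ and expand $\bar D^m$ on the event $\{\bar D>4k\}$. The pure powers contribute at most $b^{1-m}$. Each mixed monomial has $L^{m/(m-1)}$ norm at most $1$, by independence. By Hölder's inequality, the mixed terms contribute at most $\mathbb P(\bar D>4k)^{1/m}\le1/(4k)$. This proves (6).

Let $(\nu,g')$ be another solution in $\mathcal K$. Suppose $X\sim\mu$ and $Y\sim\nu$ are coupled so that $Y\le X+a+D$, with $a$ constant and $D\ge0$. Feed independent copies into (2), using the same rewards for both laws, and iterate. By (6), we obtain couplings with
$$Y\le X+a+t(g-g')+C\|D\|_m+D_t,\qquad\|D_t\|_m\to0.$$
Taking means gives $g\ge g'$, and symmetry gives $g=g'$.

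Now let $Y-X$ denote the difference under the quantile coupling. Letting $t\to\infty$ shows that, for every $a$,
$$a^*:=\operatorname{ess\,sup}(Y-X)\le a+C\|(Y-X-a)_+\|_m.$$
So $a^*$ is finite, and letting $a\uparrow a^*$ gives $\mathbb P(Y-X=a^*)\ge C^{-m}$. Hence the continuous distribution functions of $X$ and $Y-a^*$ agree at some point $x$. By (2),
$$\mathbb P(r\le x+g-\bar X)=\mathbb P(r\le x+g-\bar Y+a^*).$$
Since $Y_i-a^*\le X_i$, equality must hold for all $i$ on the event $\{0<x+g-\bar X<1\}$. This event has positive conditional probability given $(X_1,Y_1)$, because $b\ge2$ and $\mu$ has full support. Thus $Y_1-a^*=X_1$ almost surely. Both laws are centered, so $\nu=\mu$.

Since $\delta$ was arbitrary, the lemma follows. ∎

*Proof of Lemma 3.4.* **Step 1: variance contraction.** The kernel has the form $\kappa(x,y)=Z^-(x-\gamma y/b)/Z(x)$ with $Z^-$ log-concave. It therefore has a monotone likelihood ratio, so $K$ preserves nondecreasing functions.

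Let $\mathcal L$ be the set of probability laws that have a bounded log-concave density with respect to $\mu$. Draw $X$ from $\psi\mu\in\mathcal L$. Given $X$, draw $(Y_1,\dots,Y_b)$ with density $f(X+g-\gamma\bar y)/Z(X)$ with respect to $\mu^{\otimes b}$.

Since $\mu=kZF^{k-1}dx$, the vector $Y$ has density $W(\bar y)$ with respect to $\mu^{\otimes b}$, where
$$W(u)=\int_{\mathcal I}k\,\psi(x)F(x)^{k-1}f(x+g-\gamma u)\,dx.$$
This function is bounded and log-concave. By Prékopa's theorem, the law of $Y_1$ lies in $\mathcal L$, and $(Y_1,Y_2)$ has density $W_2(y_1+y_2)$ with $W_2$ log-concave. For $y_1<y_1'$ and $y_2<y_2'$, we then have
$$W_2(y_1+y_2)\,W_2(y_1'+y_2')\le W_2(y_1+y_2')\,W_2(y_1'+y_2).$$
Symmetrizing the covariance shows that $\mathrm{Cov}(\phi(Y_1),\phi(Y_2))\le0$ for bounded nondecreasing $\phi$. Hence
$$\mathrm{Var}\,K\phi(X)\le\mathrm{Var}\Big(\frac1b\sum_i\phi(Y_i)\Big)\le\frac1b\,\mathrm{Var}\,\phi(Y_1).$$
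By induction, $K^t\phi$ has variance at most $b^{-t}\|\phi\|_\infty^2$ under every law in $\mathcal L$.

**Step 2: the spectrum.** Let $w(x)=e^{c_0|x|/4}$ and $a=1/(Zw^2)$. If $f(x+g-\gamma\bar y)\ne0$, then $|x|\le1+\frac12\sum|y_i|$. It follows that $\kappa(x,y)\le Ca(x)w(y)$ and $a\ge c$. Also, $\int aw\,d\mu\le k\int dx/w<\infty$.

So $K$ is Hilbert–Schmidt on $\mathcal H=L^2((w/a)\mu)$, with norm at most $C\int aw\,d\mu$, and $\tau_1$ is finite. The space $\mathcal H$ contains the bounded functions, and bounded monotone functions span a dense subspace of it.

For compact intervals $J_1,J_2\subset\mathcal I$, consider the continuous functional $\ell(\phi)=\mu(\phi\mid J_1)-\mu(\phi\mid J_2)$. Apply Step 1 to $\mu$ conditioned on a compact interval containing both. This gives $\ell(K^t\phi)=O(\sigma^t)$ for bounded monotone $\phi$, so $\ell((\zeta-K)^{-1}\phi)$ is analytic for $|\zeta|>\sigma$.

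Every such $\ell$ therefore vanishes on the range of the Riesz projection of any eigenvalue of modulus above $\sigma$. That range consists of constants. Thus $1$ is a simple eigenvalue, and all other eigenvalues have modulus at most $\sigma$. For $t\ge2$ we conclude that $|\tau_t-1|\le\sigma^{t-2}\|K\|_{HS}^2$. ∎

## C The Upper Bound under the Product Law

In Appendices C and D, $\gamma_n<1$ and $\gamma_n\to\gamma\in(0,1]$. Set
$$w_s=e^{c_0|h_s|/4},\qquad a_s=\Delta_s/w_s^2,\qquad m_s=a_sw_s.$$
Call a deterministic sequence of vectors $V$ **regular** if $(\mu_n,g_n)\to(\mu,g)$, all $\Delta_s$ are finite, and, for some $c_0>0$,
$$\sum_sw_s^4\le Cn,\qquad\lim_{J\uparrow\mathcal I}\ \limsup_n\sum_{s:\,h_s\notin J}m_s=0.\tag{7}$$
Here $J$ ranges over compact subintervals of $\mathcal I$.

**Lemma C.1.** *If events $\mathcal B_n$ satisfy $\mathbb P(\mathcal B_n\mid V^*=V)\to0$ along every regular subsequence, then $\mathbb P(\mathcal B_n)\to0$.*

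*Proof.* Otherwise, along a subsequence and for some $\delta>0$, the conditional probability is at least $4\delta$ on a set of vectors of probability at least $4\delta$. Take $\mathcal G$ and $c_0$ for this $\delta$.

Choose $J_i\uparrow\mathcal I$ with $\int_{\mathcal I\setminus J_i}e^{-c_0|x|/4}dx\le4^{-i}$. By Lemma A.3 and Markov's inequality, outside an event of probability $2\delta$, the event $\mathcal G$ holds and $\sum_{h_s\in\mathcal I\setminus J_i}m_s\le C2^{-i}$ for all $i$.

By Lemma 3.3, all $h_s$ lie within $o(1)$ of $\mathcal I$ w.h.p. So Lemma A.3 also gives $\sum_{h_s\notin\mathcal I}m_s\to0$ in probability. Together with Lemmas A.2 and 3.3, this lets us select a regular sequence from the sets above, a contradiction. ∎

Fix a regular sequence and write $\mathbb Q=\mathbb Q_V$. All probabilities and expectations in Appendices C and D refer to $\mathbb Q$.

Since $\mu$ has a density and $\gamma>0$, we have $Z_n\to Z$ and $\kappa_n\to\kappa$ uniformly on compact subsets of $\mathcal I$ and $\mathcal I^2$. Thus $\Delta_s\le C_J/n$ for $h_s\in J$, and (7) gives
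$$\sum_sm_s\le C,\qquad\max_sm_s\to0.$$

A successor list $\xi$ of positive probability at $s$ satisfies $w_s^2\le C\prod_iw_{\xi_i}$. Hence, for $p\in\{1,2\}$ and any $u\le b$ specified successors of $s$,
$$\mathbb Q(\text{they equal }j_1,\dots,j_u)\le Cn^{1-u}\Delta_s\,\big(w_s^{-2}w_{j_1}\cdots w_{j_u}\big)^p.\tag{8}$$
Define the rank-one matrix $D_{sj}=a'_sw_j^2$, where $a'_s=\Delta_s/w_s^4$. Then (8) gives $\bar P_{sj}\le Ca_sw_j$, $\bar P\le CD$ and $a_s'\ge c/n$. Also $\operatorname{tr}D\le C$ and $D^2\le CD$.

**Lemma C.2.** *Let $A(\zeta)=\mathrm{adj}(I-\zeta P)$ and $R\in(1,\sqrt b)$. For $|\zeta|=R$ and large $n$,*
$$\mathbb E|q(\zeta)|^2\le C,\qquad\mathbb E\|A(\zeta)\|_F^2\le Cn.$$

*Proof.* **Step 1: a resolvent bound.** Let $y_t=\sum_sw_s^2(\bar P^ta')_s$, and split $a'$ according to whether $h_s\in J$. The part inside $J$ is at most $C_J/n$, and $\bar P$ is stochastic. By (7), $\bar P$ maps the other part to at most $a'/2$ when $J$ is large.

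Hence $y_t\le C+y_{t-1}/2$, so $y_t\le C$. It follows that $\bar P^t\le CD$ for all $t\ge1$. Set $\Sigma=\bar P/b+2\eta D$. Since $R^2<b$, a geometric series shows that for small $\eta>0$,
$$\sum_{t\ge1}R^{2t}\Sigma^t\le CD.\tag{9}$$

**Step 2: Gaussian comparison.** We have
$$\mathbb E[P_s^\top P_s]=\tfrac1b\,\mathrm{diag}(\bar P_s)+H_s,$$
where $H_s$ is symmetric and $0\le H_s(j,j')\le Ca_sw_jw_{j'}/n$ by (8). With $\Lambda_s=\mathrm{diag}(D_{s\cdot})$, the positive semidefinite order gives
$$H_s\preceq\eta\Lambda_s+\tfrac1{4\eta}H_s\Lambda_s^{-1}H_s.$$
Moreover,
$$(H_s\Lambda_s^{-1}H_s)_{jj}\le\frac{Ca_s^2w_j^2}{na_s'}\le Ca_s^2w_j^2.$$

Introduce three Gaussian matrices, independent of each other and of $P$:

- $W'$, with independent centered entries of variances $\eta D_{sj}$;
- $W$, with independent centered entries of variances $\Sigma_{sj}$;
- $B$, with independent rows of means $\bar P_s$ and covariances $H_s\Lambda_s^{-1}H_s/(4\eta)$.

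In particular, $\mathbb EB_{sj}^2\le Ca_s^2w_j^2$.

The second moment of a determinant with independent rows depends only on the row means and covariances, and it increases with each covariance. Keeping the terms of degree $0$ and $1$ in $W'$, we get
$$\mathbb E|\det(I-\zeta P)|^2+\eta R^2\sum_{s,j}D_{sj}\,\mathbb E|A_{js}|^2\le\mathbb E|\det(I-\zeta P-\zeta W')|^2\le\mathbb E|\det(I-\zeta B-\zeta W)|^2.$$
Since $D_{sj}\ge c/n$, it suffices to bound the right-hand side by a constant.

**Step 3: expansion.** Distinct multilinear monomials in $W$ are orthogonal. The right-hand side therefore equals
$$\sum_{\alpha:S\to S'}\ \prod_{s\in S}R^2\Sigma_{s,\alpha(s)}\ \mathbb E\big|\det(I-\zeta B)_{S^c,S'^c}\big|^2,$$
where $\alpha$ runs over bijections between subsets of $[n]$. Such a bijection consists of cycles and of $u$ paths, which start in $X=S\setminus S'$ and end in $Y=S'\setminus S$.

Expand the minor into minors of $B$ with rows $U\cup Y$ and columns $U\cup X$, where $U$ is disjoint from $S\cup S'$. By Hadamard's inequality and independence of the rows, the term with $|U|=j$ has $L^2$ norm at most
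$$\big(C(u+j)\big)^{(u+j)/2}\prod_Um_s\prod_Ya_y\prod_Xw_x.$$
Now use $\sum_{|U|=j}\prod_Um_s\le C^j/j!$ and $(u+j)^{u+j}\le(2e)^{u+j}u!\,j!$. This yields
$$\mathbb E\big|\det(I-\zeta B)_{S^c,S'^c}\big|^2\le C^{u+1}u!\prod_Ya_y^2\prod_Xw_x^2.$$

By (9), the sum over all collections of cycles is at most $\exp(\sum_tR^{2t}\operatorname{tr}\Sigma^t/t)\le C$. The sum over collections of $u$ paths, including their endpoint factors, is at most $\Theta^u/u!$, where
$$\Theta=\sum_{t\ge1}R^{2t}\sum_{x,y}w_x^2\,(\Sigma^t)_{xy}\,a_y^2\le C\operatorname{tr}D\,\sum_ym_y^2\to0.$$
The total is at most $C\sum_u(C\Theta)^u\le C$. ∎

**Proposition C.3.** *For every $R\in(1,\sqrt b)$, we have $\max_{|\zeta|\le R}1/|q(\zeta)|\lesssim1$. For large $n$, we also have $\min_{|\zeta|\le R}|\mathbb Eq(\zeta)|\ge c$.*

*Proof.* Fix $t$. Terms of $\operatorname{tr}\bar P^t$ that involve a state with $h_s\notin J$ contribute $O(\sum_{h_s\notin J}m_s)$. Terms with a repeated state contribute $O(\max m_s)$. Thus $\operatorname{tr}\bar P^t\to\tau_t$, also after removing terms with repeated states.

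In the graph of $P$, consider a fixed pattern with $v$ vertices and $e>v$ edges in which every vertex has an incoming and an outgoing edge. By (8), its expected number of copies is at most
$$C\Big(\sum_sm_s\Big)^v\Big(\frac{\max_sw_s}n\Big)^{e-v}\to0.$$
Let $N_u$ count the closed walks through $u$ distinct vertices. Then:

- $\operatorname{tr}P^t=b^{-t}\sum_{u\mid t}N_u+o(1)$ in $L^1$;
- $\mathbb EN_u\to b^u\tau_u$;
- $\mathrm{Var}\,N_u\le u\,\mathbb EN_u+o(1)$, since vertex-disjoint cycles are independent.

Proper divisors of $t$ are at most $t/2$. With Lemma 3.4, this gives
$$\limsup_n\mathbb E|\operatorname{tr}P^t-1|\le C\sqrt t\,\sigma^t.\tag{10}$$

By Lemma C.2, $q$ is tight as a random analytic function on $|\zeta|<\sqrt b$. Near zero,
$$q(\zeta)=\exp\Big(-\sum_t(\operatorname{tr}P^t-1)\,\zeta^t/t\Big).$$
Along a subsequence, $q$ and all the traces converge jointly in law. By (10), the limiting series in the exponent converges almost surely on the whole disc. So every limit of $q$ has no zeros there, which proves the first claim.

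The same argument applies to the locally bounded functions $\mathbb Eq$, with $\bar P$ in place of $P$. ∎

The zeros of $q$ are the reciprocals of the nontrivial nonzero eigenvalues. Hence $\lambda(P)<1/R$ w.h.p.

On this event, let $G(\zeta)=(I-\zeta P)^{-1}$. For $t\ge0$, the coefficient of $\zeta^t$ in the Laurent expansion of $G$ on $|\zeta|=R$ is $P^t-\Pi$. Since $G=A/((1-\zeta)q)$, Parseval's identity and Lemma C.2 give (3) under $\mathbb Q$.

## D The Lower Bound under the Product Law

**Proposition D.1.** *For every $\sigma'<\sigma$, the event $\mathcal E=\{\lambda(P)\le\sigma'\}$ satisfies $\mathbb Q(\mathcal E)\to0$.*

*Proof.* Let $T=\lceil L\log_bn\rceil$, where $L\ge2$ is so large that $(\sigma'/\sigma)^T\le n^{-2}$. On $\mathcal E$,
$$|\operatorname{tr}P^{t+1}-1|\le n^{-1}\sigma^t\qquad(t\ge T).\tag{11}$$
Choose $R<\sqrt b$ and $\rho<1$ such that $(R\sigma)^{-2T}\le n^{0.01}$ and $\rho^{-2T}\le n^{0.01}$ for large $n$. In particular, $b\rho>1$.

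**Step 1: finitely many types.** Partition a compact interval $J\subset\mathcal I$ into small intervals, called cells. We identify each cell with the set of states $s$ for which $h_s$ lies in it.

For cells $\alpha$ and $\vec\beta=(\beta_1,\dots,\beta_b)$, take the infimum of $f(x+g-\gamma\bar y)/Z(x)$ over their product. Replace it by zero unless the argument of $f$ stays in $(0,1)$ on the closure of the product. Multiply by $(1-\epsilon)\prod_i\mu(\beta_i)$, and call the result $p_{\alpha\vec\beta}$.

For large $n$ and $s\in\alpha$, the law of $\xi(s)$ dominates $\sum_{\vec\beta}p_{\alpha\vec\beta}\bigotimes_i\mathrm{Unif}(\beta_i)$. It is also at most $Cn^{-b}$ pointwise.

Let $K_{\alpha\beta}=\sum_{\vec\beta:\,\beta_1=\beta}p_{\alpha\vec\beta}$. The associated step kernels are dominated by $\kappa$. They converge to $\kappa$ almost everywhere as $J\uparrow\mathcal I$ and as the mesh and $\epsilon$ tend to $0$. So they converge in Hilbert–Schmidt norm, and some eigenvalue tends to $1$.

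We may therefore fix the cells so that $(K_{\alpha\beta})$ has an irreducible class $\mathcal C$ with Perron root $\rho_1>\rho$. Let $\ell>0$ be its left Perron vector, with $\sum\ell_\alpha=1$. For $v\in\mathbb R^n$, define
$$N_\alpha(v)=1-\Big|\frac1{|\alpha|}\sum_{j\in\alpha}e^{\mathrm iv_j}\Big|,\qquad N(v)=\sum_{\alpha\in\mathcal C}\ell_\alpha N_\alpha(v).$$
These quantities are unchanged when a constant is added to $v$. Since $N_\alpha(v)=\min_x|\alpha|^{-1}\sum_{j\in\alpha}(1-\cos(v_j-x))$, we have
$$N(v/b)\ge N(v)/b^2.\tag{12}$$

**Step 2: resampling rows.** Let $M$ be a uniform $m$-element subset of a cell, and let $s_0$ be an independent uniform state of a cell. Obtain $P'$ by resampling the rows in $M$. Given $M$ and $s_0$, the pair $(P,P')$ is exchangeable. Primes denote objects built from $P'$.

Let $|\zeta|=R$, $s\in M$ and $j\in M\cup\{s_0\}$. We claim that, averaging also over these random states,
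$$\mathbb E\|A\mathbf e_j\|_2^2\le C,\qquad\mathbb E|P_s'A\mathbf e_j|^2\le C/n,\qquad\mathbb E|P_sA\mathbf e_j|^2\le C/n.\tag{13}$$
The first bound follows from Lemma C.2. The second follows because $P'_s$ is independent of $A$ and its law is at most $C$ times the uniform one. The same reasoning gives the third bound for $j=s$, since $A\mathbf e_s$ does not depend on row $s$. For $j\ne s$, use $\zeta P_sA\mathbf e_j=A_{sj}$ and Lemma C.2. By symmetry, (13) also holds for $A'$.

Put $v_t=P^t\mathbf e_{s_0}$ and $u_t=(P^t-\Pi)\mathbf e_{s_0}$. These vectors differ by a constant. We use the identity
$$G'-G=\zeta G(P'-P)G',$$
in which $P'-P$ is supported on the rows in $M$.

By (13) and Proposition C.3, the following bounds hold in root mean square on the circle:
$$\|G_{\cdot,M}\|_F\lesssim\sqrt m,\qquad\|(P'G)_{M,M}\|_F\lesssim\frac m{\sqrt n},\qquad\|(P'-P)G'\mathbf e_{s_0}\|_2\lesssim\sqrt{\frac mn}.$$
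Extracting coefficients and applying Cauchy–Schwarz gives
$$\sup_tR^t\Big(\frac1n\sum_j|u'_t(j)-u_t(j)|+\frac1m\sum_{s\in M}|P_s'(u_t'-u_t)|\Big)\lesssim\frac mn.\tag{14}$$

**Step 3: a recursion.** We claim that w.h.p., simultaneously for all cells $\alpha$, all $t\le2T$ and all $0\le\theta\le n^{0.51}\sigma^{-t}$,
$$N_\alpha(b\theta v_{t+1})\ge\sum_{\vec\beta}p_{\alpha\vec\beta}\Big(1-\prod_i\big(1-N_{\beta_i}(\theta v_t)\big)\Big)-n^{-0.1}.\tag{15}$$

Take $M\subset\alpha$ with $m=\lceil n^{1/4}\rceil$. It suffices to prove (15) for $P'$. For the stated $t$ and $\theta$, we have $\theta R^{-t}m/n\le Cn^{-0.23}$. We make four replacements.

1. The set $M$ is independent of $(P',s_0)$. By Hoeffding's inequality, the average of $e^{\mathrm ib\theta P_s'u_t'}$ over $\alpha$ is within $n^{-0.11}$ of its average over $M$.
2. By (14), we may replace $u_t'$ by $u_t$ in the average over $M$, with error $O(n^{-0.2})$.
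3. Given $(P,M,s_0)$, the rows $P_s'$, $s\in M$, are independent. The resulting average is thus within $n^{-0.11}$ of its conditional mean. By Step 1, the modulus of this mean is at most $1$ minus the sum in (15).
4. By (14), we may replace $v_t$ by $v_t'$ in that sum, with error $O(n^{-0.2})$.

The two Hoeffding bounds fail with probability at most $Ce^{-cn^{0.03}}$. Since $0\le v_t,v'_t\le1$, a union bound over a $1/n$-grid of frequencies covers all $t$ and $\theta$. This proves (15).

**Step 4: starting the recursion.** From now on, $m$ is a large constant and $M$ is a uniform $m$-subset of a cell $\alpha_0\in\mathcal C$. W.h.p., (15) holds for all the *sources* $s_0\in M$. Let $t_0=\lfloor0.95\log_bn\rfloor$.

The vector $b^tv_t$ has nonnegative integer entries, and $\mathbb E\|v_t\|_1\le C$ because $P^t$ is stochastic. Hence the supports of all the $v_t$, over $t\le t_0$ and all sources, have total size at most $n^{0.96}$ w.h.p.

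Explore backward from each source in turn, for $t_0$ layers, inside the cells of $\mathcal C$. The sources count as found from the start. The next layer consists of the states not yet found that have a successor in the current layer $\mathcal S_t$. Thus $\mathcal S_t$ lies in the support of $v_t$.

Suppose at most $n^{0.96}$ states have been found. An unfound state has been conditioned only to have no successor in certain earlier layers. By Step 1, the unfound states of a cell $\alpha$ join the next layer independently, each with probability at least
$$(1-o(1))\,b\sum_{\beta\in\mathcal C}K_{\alpha\beta}\,|\mathcal S_t\cap\beta|/|\beta|.$$
Let $X_t=n\sum_{\alpha\in\mathcal C}\ell_\alpha|\mathcal S_t\cap\alpha|/|\alpha|$, so that $X_0\ge c$. Given the past, $X_{t+1}$ is a sum of bounded independent nonnegative variables, with mean at least $(1-o(1))b\rho_1X_t$. Chernoff's bound gives
$$\mathbb Q(X_{t+1}<b\rho X_t\mid\text{past})\le e^{-cX_t}.$$

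Call a source *active* if $X_{t_0}\ge c(b\rho)^{t_0}$. Regardless of the earlier explorations, each source is active, or the size limit is exceeded, with probability at least $\prod_t(1-e^{-c(b\rho)^t})>0$. This constant does not depend on $m$. So at least $cm$ sources are active, except with probability $e^{-cm}+o(1)$.

Fix an active source. The average of $1-(1-N_\alpha(\vartheta b^{t_0}v_{t_0}))^2$ over $\vartheta\in[0,2\pi]$ is the fraction of pairs in $\alpha$ on which $v_{t_0}$ takes different values. This vector vanishes on at least half of $\alpha$, so the fraction is at least $|\mathcal S_{t_0}\cap\alpha|/|\alpha|$. Consequently there is $\theta_{t_0}\le2\pi b^{t_0}$ with
$$N(\theta_{t_0}v_{t_0})\ge x_{t_0}:=c(b\rho)^{t_0}/n\ge cn^{-0.06}.$$

**Step 5: running the recursion.** There is a constant $x^*>0$ such that, for $\theta$ and $t$ in the range of (15) and $n^{-0.07}\le x\le x^*$,
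$$N(\theta v_t)\ge x\quad\Longrightarrow\quad N(b\theta v_{t+1})\ge b\rho x.$$
Indeed, the sum in (15) is increasing in each $N_\beta$. Replace these numbers by zero outside $\mathcal C$, and scale them down inside $\mathcal C$ until their $\ell$-average is $x$. Expanding the product then gives $N(b\theta v_{t+1})\ge(1-Cx^*)b\rho_1x-n^{-0.1}$, which is at least $b\rho x$ for small $x^*$.

Set $(\theta_{t+1},x_{t+1})=(b\theta_t,b\rho x_t)$. If $x_{t+1}>x^*$, replace this pair by $(\theta_{t+1}/b,\,x_{t+1}/b^2)$. By (12), the inequality $N(\theta_tv_t)\ge x_t$ is preserved.

In either case $\theta_t^2/x_t$ is multiplied by $b/\rho$, so $\theta_t^2\le Cn(b/\rho)^t$. Thus $\theta_t\le Cn^{0.505}\sigma^{-t}$, and (15) remains applicable. Since $T-t_0\ge\log_bn$, we reach $x_T\ge x^*/b^2$.

Hence $N_\beta(\theta_Tv_T)\ge c$ for some $\beta\in\mathcal C$. By irreducibility, there is a path of length between $1$ and $|\mathcal C|$ from $\alpha_0$ to $\beta$. Apply (15) backward along all but its first edge, and use Step 1 for the first edge. We obtain $t\in[T,T+|\mathcal C|)$ and $\theta\le n^{0.51}\sigma^{-t}$ such that a resampled row at the source satisfies
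$$\Big|\mathbb E\big[e^{\mathrm i\theta P'_{s_0}v_t}\,\big|\,P,M\big]\Big|\le1-c.$$
It follows that $P'_{s_0}P^t\mathbf e_{s_0}$ lies in any interval of length $2n^{-0.98}\sigma^t$ with conditional probability at most $1-c/3$. By the pigeonhole principle, one value of $t$, determined by $(P,M)$, works for at least $cm$ sources.

**Step 6: anti-concentration of the trace.** Resample the rows in $M$, and let $\Xi(\zeta)=((P'-P)G(\zeta))_{M,M}$. Since $(P'-P)\Pi=0$, this matrix is w.h.p. analytic on a neighborhood of $|\zeta|\le R$. Applying (13) on a slightly larger circle gives $\max_{|\zeta|\le R}\|\Xi\|_F\lesssim n^{-1/2}$.

The ratio of the determinants of $I-\zeta P'$ and $I-\zeta P$ is $\det(I-\zeta\Xi)$. Taking logarithms,
$$\sum_{t\ge1}\frac{\operatorname{tr}P'^t-\operatorname{tr}P^t}t\,\zeta^t=-\log\det(I-\zeta\Xi)=\zeta\operatorname{tr}\Xi+\mathrm{err}(\zeta),\qquad\max_{|\zeta|\le R}|\mathrm{err}|\lesssim\frac1n.$$
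Compare the coefficients of $\zeta^{t+1}$, for the value of $t$ found in Step 5. If both $P$ and $P'$ lie in $\mathcal E$, then (11) gives, except with probability $o(1)$,
$$\Big|\sum_{s\in M}(P_s'-P_s)P^t\mathbf e_s\Big|\le n^{-0.98}\sigma^t.$$
Given $(P,M)$, the summands are independent. Step 5 and the Kolmogorov–Rogozin inequality therefore give
$$\mathbb Q(P\in\mathcal E,\ P'\in\mathcal E)\le C/\sqrt m+e^{-cm}+o(1).$$

The matrices $P$ and $P'$ are conditionally i.i.d. given $M$ and the rows outside $M$. So the left-hand side is at least $\mathbb Q(\mathcal E)^2$. The constants $c$ and $C$ in the last display do not depend on $m$. Let $n\to\infty$ and then $m\to\infty$. ∎

## E Proofs for Section 4

*Proof of Theorem 4.2.* By passing to subsequences, we may assume that $\gamma_n$ converges and that either all $\gamma_n<1$ or all $\gamma_n=1$.

Suppose $\gamma_n<1$. Along a regular sequence, Lemma C.2, the Cauchy integral formula and Proposition C.3 bound the density $q(\gamma_n)/\mathbb E_{\mathbb Q}q(\gamma_n)$ in $L^2(\mathbb Q)$. Lemma 3.2 then gives, for every event $\mathcal B$ concerning the transition matrix,
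$$\mathbb P(P^*\in\mathcal B\mid V^*=V)\le C\sqrt{\mathbb Q(\mathcal B)}.$$
Propositions C.3 and D.1, together with Lemma C.1, show that $\lambda(P^*)\to\sigma$ in probability.

For (3), apply the same argument to the event that the sum exceeds $L_nn$, with $L_n\to\infty$ arbitrary. Nondegeneracy follows because ties have probability zero.

Now suppose $\gamma_n=1$. For each $n$, choose $\gamma_n'\in[1/2,1)$ so close to $1$ that the $\gamma_n'$-optimal policy is the Blackwell optimal policy with probability at least $1-1/n$. The discounted case then gives both spectral conclusions for $P^*$.

When $\lambda(P^*)<1$, the system $h+g\mathbf 1=r^{\pi^*}+\gamma P^*h$, $\sum h_s=0$, is invertible at $\gamma=1$. Letting $\gamma\uparrow1$ in (1) yields a solution at which $\pi^*$ is maximizing. For each of the finitely many unichain policies, the advantage of any other SAP is its own reward plus an independent variable. So ties again have probability zero. ∎

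*Proof of Corollary 4.3.* Suppose the MDP is nondegenerate, and let $\delta>0$ be the smallest action gap in (1), with $\delta=\infty$ if $k=1$. Modulo constants, VI acts on $x=V-h$ by a map that is nonexpansive in span. This map equals $x\mapsto\gamma P^*x$ when $\mathrm{sp}(x)\le\delta$.

Choose $\tau$ such that $(P^*)^\tau$ halves spans. Comparing $x$ with $\min\{1,\delta/\mathrm{sp}(x)\}\,x$ shows that $\tau$ iterations reduce the span by at least $\frac12\min\{\mathrm{sp}(x),\delta\}$. Every trajectory therefore enters the region $\mathrm{sp}(x)\le\delta$ and stays there.

Inside this region the dynamics are linear. On $\mathbb R^n/\mathbb R\mathbf 1$, their spectral radius is $\gamma\lambda(P^*)$. When this number is positive, it is the rate of every vector outside a proper subspace. Hence $\mathrm{rate}=\gamma\lambda(P^*)$, and Theorem 4.2 applies. ∎

*Proof of Corollary 4.4.* Let $d_t(s)$ be the $\ell^1$ norm of row $s$ of $(P^*)^t-\Pi$. By Cauchy–Schwarz and (3),
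$$\sup_tR^{2t}\,\frac1n\sum_sd_t(s)^2\lesssim n,\qquad\sup_tR^t\max_sd_t(s)\lesssim n.$$
Taking $R$ close to $\sqrt b$ gives part 1. Part 2 follows from the linear dynamics above and the inequality $\mathrm{sp}((P^*)^tx)\le\max_sd_t(s)\,\mathrm{sp}(x)$. ∎
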